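# Higher Dimensional Consensus: A Direct Proof of Pareto-Optimality in Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In higher dimensional consensus (HDC), the sensors of a sparse network iterate linearly toward a combination of the states of fixed anchors. Khan, Kar, and Moura learn the weights of the iteration by minimizing a non-convex utility function under a norm bound that guarantees a speed of convergence. Their main theorem says that every minimizer is Pareto-optimal for the two objectives of accuracy and speed, provided that the bound is below one and does not exceed the least norm at which an exact solution exists. They prove it by analyzing a family of auxiliary convex programs.

This paper proves the same theorem directly from the definitions, with two inequalities, one for each objective. The proof needs no auxiliary program, convexity, or compactness. When every sensor may reuse its own state, we also recover their description of the Pareto front and show that the restriction on the bound is necessary.

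**Index Terms:** Distributed algorithms, higher dimensional consensus, multi-objective optimization, Pareto optimality, scalarization.

## I. Introduction

This paper gives a short proof of the main theorem on learning in *higher dimensional consensus* (HDC), due to Khan, Kar, and Moura [1, Theorem 3]. HDC is a class of linear distributed algorithms that includes sensor localization, leader-follower algorithms, and the Jacobi iteration [1]. Some nodes, the anchors, hold fixed states. The others, the sensors, repeatedly combine the states that they receive. The learning problem asks for weights that respect the communication graph and drive the sensors close to a prescribed linear function of the anchors' states.

Two quantities compete: a residual, $f_1$, that measures accuracy, and a matrix norm, $f_2$, that controls speed. The formulation in [1] minimizes $f_1/(1-f_2)$ subject to $f_2\le\varepsilon$. We address two questions about it.

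**Pareto-optimality: Main theorem.** Suppose that $\varepsilon<1$ and that no exact solution has $f_2<\varepsilon$. The theorem says that every minimizer is then Pareto-optimal for $(f_1,f_2)$. The proof in [1], the only earlier one that we know of, compares the minimizer with a Pareto-optimal point that has *the same* value of $f_2$. To produce that point, it:

1. introduces $\varepsilon$-constraint problems [2], which have solutions by compactness;
2. shows by a perturbation that their constraint is active [1, Lemma 3];
3. deduces that their optimal value is strictly decreasing [1, Corollary 1]; and
4. concludes that their solutions are Pareto-optimal [1, Theorem 4].

We compare the minimizer with the supposed dominating point itself, and all four steps become unnecessary.

**Pareto front: Consequences.** The four steps also serve in [1] to describe the Pareto front. Assuming, as those steps do, that the sensors have self-loops, we recover this description from the main theorem and one short lemma. Nothing in this part is used to prove the main theorem.

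The idea behind our proof is classical: a minimizer of a function that increases strictly with each objective is Pareto-optimal. See Geoffrion [3] for increasing utilities of two criteria and Jahn [4] for general scalarization. For ratios, the link to bi-criterion optimization through Dinkelbach's method [5] is explained in [6, Section III-A]. The principle does not apply verbatim here. The scalar and vector problems have different feasible sets, and $f_1/(1-f_2)$ is constant in $f_2$ when $f_1=0$. Our contribution is to observe that the hypotheses settle both points at once: a dominating point inherits the norm bound, and a point with strictly smaller norm cannot have $f_1=0$. We invoke no result from these references.

### A. Organization of the Paper

Section II fixes notation, and Section III states the learning problem. Section IV contains the main theorem and its entire proof. Section V derives the consequences for the Pareto front, and Section VI concludes.

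## II. Preliminaries

We collect here the network model and the notion of optimality, both as in [1].

### A. Network Model

The network has $K$ anchors, $M$ sensors, and a directed communication graph, $\mathcal G$. With the anchors' states as the rows of $\mathbf U(0)$ and the sensors' states as the rows of $\mathbf X(t)$, the HDC iteration is

$$\mathbf X(t+1)=\mathbf P\mathbf X(t)+\mathbf B\mathbf U(0),\qquad \mathbf P\in\mathbb R^{M\times M},\quad \mathbf B\in\mathbb R^{M\times K}. \tag{1}$$

We write $\mathbf F=[\mathbf B\mid\mathbf P]$. Let $\mathcal S$ be the linear space of all such matrices that vanish in every entry for which $\mathcal G$ has no link.

Fix vector norms on $\mathbb R^K$ and $\mathbb R^M$, and let $\|\cdot\|$ denote the induced matrix norms. Define

$$\mathcal F_{\le\varepsilon}=\{\mathbf F\in\mathcal S:\|\mathbf P\|\le\varepsilon\},\qquad \mathcal F_{<1}=\{\mathbf F\in\mathcal S:\|\mathbf P\|<1\}.$$

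For $\mathbf F\in\mathcal F_{<1}$, the series $\sum_{k\ge0}\mathbf P^k$ converges to $(\mathbf I-\mathbf P)^{-1}$, and (1) converges to $(\mathbf I-\mathbf P)^{-1}\mathbf B\mathbf U(0)$.

### B. Pareto-Optimality

**Definition 1** [Pareto-optimal solutions]. Let $f_1,f_2$ be real functions on a set $\mathcal Y$. A point $\mathbf y\in\mathcal Y$ *dominates* $\mathbf y^\ast\in\mathcal Y$ if $f_k(\mathbf y)\le f_k(\mathbf y^\ast)$ for $k=1,2$, and at least one of these inequalities is strict. A point of $\mathcal Y$ is *Pareto-optimal* if no point of $\mathcal Y$ dominates it.

## III. Problem Formulation

Given $\mathbf W\in\mathbb R^{M\times K}$, the desired limit of (1) is $\mathbf W\mathbf U(0)$. The two objectives and, on $\mathcal F_{<1}$, the utility function are

$$f_1(\mathbf F)=\|\mathbf B+\mathbf P\mathbf W-\mathbf W\|,\qquad f_2(\mathbf F)=\|\mathbf P\|,\qquad u(\mathbf F)=\frac{f_1(\mathbf F)}{1-f_2(\mathbf F)}. \tag{2}$$

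The utility is chosen in [1] as an upper bound on the steady state error, $\|(\mathbf I-\mathbf P)^{-1}\mathbf B-\mathbf W\|$. We compare the following two problems.

> **Learning Problem:** For a given $\varepsilon\in[0,1)$, minimize $u$ over $\mathcal F_{\le\varepsilon}$.
>
> **Multi-objective optimization problem (MOP):** Find the Pareto-optimal points of $(f_1,f_2)$ over $\mathcal F_{\le1}$.

A point $\mathbf F\in\mathcal F_{<1}$ is an *exact solution* if $(\mathbf I-\mathbf P)^{-1}\mathbf B=\mathbf W$. Multiplying by $\mathbf I-\mathbf P$ shows that this is the same as $f_1(\mathbf F)=0$. The threshold and the range of bounds in [1] are therefore

$$\varepsilon_{\rm exact}=\inf\{f_2(\mathbf F):\mathbf F\in\mathcal F_{<1},\ f_1(\mathbf F)=0\},\qquad \mathcal E=[0,1)\cap[0,\varepsilon_{\rm exact}], \tag{3}$$

with $\inf\varnothing=+\infty$. The infimum is written as a minimum in [1], but we do not need it to be attained.

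## IV. Inverse Problem: Pareto-Optimality of the Learned Weights

We now prove [1, Theorem 3], for every graph, every $\mathbf W$, and every induced norm.

**Theorem 1.** *If $\varepsilon\in\mathcal E$, then every optimal solution, $\mathbf F^\ast$, of the Learning Problem is Pareto-optimal for the MOP.*

*Proof:* Suppose that $\mathbf F\in\mathcal F_{\le1}$ dominates $\mathbf F^\ast$. Then $f_2(\mathbf F)\le f_2(\mathbf F^\ast)\le\varepsilon<1$, so $\mathbf F$ is feasible for the Learning Problem, and

$$u(\mathbf F)=\frac{f_1(\mathbf F)}{1-f_2(\mathbf F)}\ \le\ \frac{f_1(\mathbf F)}{1-f_2(\mathbf F^\ast)}\ \le\ \frac{f_1(\mathbf F^\ast)}{1-f_2(\mathbf F^\ast)}=u(\mathbf F^\ast). \tag{4}$$

If $f_1(\mathbf F)<f_1(\mathbf F^\ast)$, the second inequality is strict. Otherwise, $f_2(\mathbf F)<f_2(\mathbf F^\ast)\le\varepsilon\le\varepsilon_{\rm exact}$, so $f_1(\mathbf F)>0$ by (3), and the first inequality is strict. In both cases $u(\mathbf F)<u(\mathbf F^\ast)$, which contradicts the optimality of $\mathbf F^\ast$. ∎

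The proof uses no property of $\mathcal S$. Theorem 1 thus remains true when $\mathcal S$ is replaced, in both problems and in (3), by an arbitrary set of admissible weights. This covers non-convex restrictions, such as quantized weights or a limit on the number of active links.

## V. Multi-objective Optimization: Pareto Front

In this section, we recover the properties of the Pareto front found in [1]. We assume throughout that every sensor has a self-loop, i.e.,

$$[\mathbf 0\mid\mathbf I]\in\mathcal S. \tag{5}$$

This assumption is implicit in [1], where the update rule has a self-weight and the proof of Lemma 3 relies on it.

For $\varepsilon\in[0,1]$, let $P_1(\varepsilon)$ be the convex problem of minimizing $f_1$ over $\mathcal F_{\le\varepsilon}$, and let $\delta(\varepsilon)$ be its optimal value. This value is attained: $f_1$ is continuous, $\mathcal F_{\le\varepsilon}$ is closed and contains $\mathbf 0$, and the bound $\|\mathbf B\|\le f_1(\mathbf F)+2\|\mathbf W\|$ makes the sublevel sets of $f_1$ in $\mathcal F_{\le\varepsilon}$ compact. For $\varepsilon<1$, let $u^\ast(\varepsilon)$ be the optimal value of the Learning Problem.

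### A. Pareto-Optimal Solutions

The next lemma relates $P_1(\varepsilon)$ to the Learning Problem. The perturbation in its proof is taken from [1, Lemma 3].

**Lemma 1.** *Assume (5). For $\varepsilon\in[0,1)$ and $\mathbf F\in\mathcal F_{\le\varepsilon}$,*

$$\delta(\varepsilon)\le(1-\varepsilon)\,u(\mathbf F)\le f_1(\mathbf F). \tag{6}$$

*Proof:* Put $\alpha=(1-\varepsilon)/(1-\|\mathbf P\|)\in(0,1]$. The middle term of (6) is $\alpha f_1(\mathbf F)$, which gives the right inequality. The matrix $\mathbf F_\alpha=\alpha\mathbf F+(1-\alpha)[\mathbf 0\mid\mathbf I]$ lies in $\mathcal S$ and satisfies

$$f_2(\mathbf F_\alpha)\le\alpha\|\mathbf P\|+1-\alpha=\varepsilon,\qquad f_1(\mathbf F_\alpha)=\alpha f_1(\mathbf F).$$

This gives the left inequality. ∎

Combining Lemma 1 with Theorem 1, we obtain [1, Lemma 3 and Theorem 4], along with a converse to Theorem 1.

**Theorem 2.** *Assume (5).*

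*(i) Let $\varepsilon\in\mathcal E$. Then $\delta(\varepsilon)=(1-\varepsilon)u^\ast(\varepsilon)$. Every solution of $P_1(\varepsilon)$ solves the Learning Problem, is Pareto-optimal, and has $\|\mathbf P\|=\varepsilon$.*

*(ii) Let $\mathbf F\in\mathcal F_{<1}$ be Pareto-optimal, and put $\varepsilon=\|\mathbf P\|$. Then $\varepsilon\in\mathcal E$, and $\mathbf F$ solves both $P_1(\varepsilon)$ and the Learning Problem with bound $\varepsilon$.*

*Proof:* (i) If $\mathbf F$ solves $P_1(\varepsilon)$, the two ends of (6) agree, so $u(\mathbf F)=\delta(\varepsilon)/(1-\varepsilon)$. By the left inequality in (6), no feasible point has a smaller utility. Hence $\mathbf F$ solves the Learning Problem, and it is Pareto-optimal by Theorem 1. If $\|\mathbf P\|<\varepsilon$, then $f_1(\mathbf F)>0$ by (3), and the right inequality in (6) would be strict. Thus $\|\mathbf P\|=\varepsilon$.

(ii) An exact solution with $f_2<\varepsilon$ would dominate $\mathbf F$, so $\varepsilon\in\mathcal E$. A point of $\mathcal F_{\le\varepsilon}$ with smaller $f_1$ would also dominate $\mathbf F$, so $\mathbf F$ solves $P_1(\varepsilon)$. Now apply (i). ∎

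### B. Properties of the Pareto Front

Following [1], the Pareto front is the graph of $\delta$ over the closure, $\overline{\mathcal E}$, of $\mathcal E$. The next corollary recovers the properties in [1, Lemmas 4–6].

**Corollary 1.** *Assume (5). Then $u^\ast$ is non-increasing, $\delta(1)=0$, and $\delta$ is strictly decreasing on $\overline{\mathcal E}$. On $[0,1]$, the function $\delta$ is convex, is Lipschitz with constant $\|\mathbf W\|$, and has finite one-sided derivatives.*

*Proof:* The feasible sets grow with $\varepsilon$, so $u^\ast$ and $\delta$ are non-increasing. Since $f_1([\mathbf 0\mid\mathbf I])=0$, we have $\delta(1)=0$.

Let $a<b$ lie in $\overline{\mathcal E}$. Since $a<\min\{1,\varepsilon_{\rm exact}\}$ and $\delta(a)$ is attained, (3) gives $\delta(a)>0$. This settles strict decrease when $b=1$. When $b<1$, Theorem 2(i) gives

$$\delta(b)=(1-b)u^\ast(b)\le(1-b)u^\ast(a)<(1-a)u^\ast(a)=\delta(a).$$

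Now let $0\le a<b\le1$, and let $\mathbf F_a$ and $\mathbf F_b=[\mathbf B_b\mid\mathbf P_b]$ solve $P_1(a)$ and $P_1(b)$. For $\mu\in[0,1]$, the triangle inequality shows that $\mu\mathbf F_a+(1-\mu)\mathbf F_b\in\mathcal S$ has

$$f_2\le\mu a+(1-\mu)b,\qquad f_1\le\mu\delta(a)+(1-\mu)\delta(b).$$

Hence $\delta$ is convex. Also, $[\mathbf B_b\mid(a/b)\mathbf P_b]\in\mathcal F_{\le a}$, so

$$\delta(b)\le\delta(a)\le\delta(b)+(1-a/b)\|\mathbf P_b\mathbf W\|\le\delta(b)+(b-a)\|\mathbf W\|.$$

This is the Lipschitz bound. The difference quotients of $\delta$ are thus monotone and bounded, so their one-sided limits exist and are finite. ∎

### C. Role of the Assumptions

Under (5), the conclusion of Theorem 1 fails for every $\varepsilon\in[0,1)\setminus\mathcal E$. For such an $\varepsilon$, there is an exact solution, $\mathbf F$, with $f_2(\mathbf F)<\varepsilon$. Along the segment from $\mathbf F$ to $[\mathbf 0\mid\mathbf I]$, the residual $f_1$ vanishes, and $f_2$ takes the value $\varepsilon$ by continuity. A point where it does so has zero utility and hence solves the Learning Problem, yet $\mathbf F$ dominates it.

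Assumption (5) plays no part in Theorem 1, but it cannot be dropped from Theorem 2(i) or Corollary 1. Take $K=2$, $M=1$, Euclidean norms, and $\mathbf W=[0\ \ 1]$. Let the only link go from the first anchor to the sensor. Then $\mathbf P=0$, $\mathbf B=[b\ \ 0]$, and $f_1=\sqrt{b^2+1}$, so $\mathcal E=[0,1)$ and $\delta\equiv1$. The function $\delta$ is not strictly decreasing, and the constraint of $P_1(\varepsilon)$ is inactive for every $\varepsilon>0$.

## VI. Conclusions

We have proved the main theorem of [1] without constructing any point of the Pareto front. For $\varepsilon\in\mathcal E$, a point that dominated a solution of the Learning Problem would be feasible and would have strictly smaller utility. This argument holds for any set of admissible weights. Convexity and self-loops enter only afterwards, to solve the Learning Problem by a convex program and to determine the shape of the front.

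## References

[1] U. A. Khan, S. Kar, and J. M. F. Moura, "Higher dimensional consensus: Learning in large-scale networks," arXiv:0904.1840, Apr. 2009. Statement numbers and comparisons refer to this version.

[2] V. Chankong and Y. Y. Haimes, *Multiobjective Decision Making: Theory and Methodology*. North-Holland, 1983.

[3] A. M. Geoffrion, "Solving bicriterion mathematical programs," *Operations Research*, vol. 15, no. 1, pp. 39–54, 1967.

[4] J. Jahn, "Scalarization in vector optimization," *Mathematical Programming*, vol. 29, pp. 203–218, 1984.

[5] W. Dinkelbach, "On nonlinear fractional programming," *Management Science*, vol. 13, no. 7, pp. 492–498, 1967.

[6] C. Isheden, Z. Chong, E. Jorswieck, and G. Fettweis, "Framework for link-level energy efficiency optimization with informed transmitter," arXiv:1110.1990, Oct. 2011.
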